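# A Combinatorial Bandit Can Take Exponentially Long to Reach Its Regret Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Hazan and Koren (2017) found the worst-case regret of bandit combinatorial optimization and asked which properties of a given action set determine its own rate. We show that one action set can have many rates. If $S\subseteq\{0,1\}^d$ has rank $r$ and its actions have $k$ ones, then its minimax regret lies between $\Omega(k\sqrt{rT})$ and $O(k\sqrt{rT\log|S|})$ once $T$ exceeds a polynomial in $d$. We construct a set whose regret, up to a factor $\sqrt{\log d}$, stays at the lower bound until $T=2^{\Omega(d/\log d)}$ and then rises to the upper bound, which is $\Theta(d^{1/6})$ times larger. More generally, the regret can follow any prescribed curve from one bound to the other, subject to a growth condition. Consequently, for exponentially many rounds, no affine invariant of the action set determines the regret, and adding polynomially many actions can reduce it by a polynomial factor. As a by-product, we obtain the rate $\widetilde\Theta(n^{5/2}\sqrt T)$ for the $n\times n$ directed grid under i.i.d. losses.

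## 1 Introduction

A combinatorial bandit is specified by a set $S\subseteq\{0,1\}^d$ of actions, each with exactly $k$ ones. In round $t=1,\dots,T$ a learner selects $x_t\in S$, possibly at random, while an environment selects $\ell_t\in[0,1]^d$. The learner pays $\ell_t\cdot x_t$ and sees nothing else. Her regret is

$$\sum_{t=1}^T\ell_t\cdot x_t-\min_{x\in S}\sum_{t=1}^T\ell_t\cdot x .$$

Routing with end-to-end feedback, ranking and multitask bandits are all of this form.

The standard upper bound (Bubeck et al., 2012) uses only that each action's loss lies in $[0,k]$. Audibert et al. (2014) conjectured that for losses in $[0,1]^d$ the worst-case rate is smaller, namely $k\sqrt{dT}$. Cohen et al. (2017) refuted this by adding the same noise to every coordinate. On multitask, shortest path and ranking instances they obtained $\widetilde\Omega(k^{3/2}\sqrt{dT})$, which matches the standard bound. They then asked which geometric and combinatorial properties of a particular $S$ govern its regret.

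Their construction suggests the form of an answer. Common noise is available on every action set. It turns the game into a linear bandit with noise level $k$, in which the signals that matter shrink like $1/\sqrt T$. One therefore expects the constraint $\ell_t\in[0,1]^d$ to become irrelevant after polynomially many rounds. The regret would then be of order $C(S)\,k\sqrt T$, where $C(S)$ is an affine invariant.

In this paper we show that no such strengthening of their theorem holds. The ratio of the regret to $\sqrt T$ can keep changing for $2^{\Omega(d/\log d)}$ rounds, and it can cross the whole interval between the universal lower and upper bounds. On one of our sets the conjectured rate $k\sqrt{dT}$ is correct for exponentially long, and is polynomially too small afterwards.

The construction starts from a union of many small subcubes. This set is hard because the learner must examine the subcubes one at a time. We add polynomially many *helper* actions that examine them simultaneously. Any well-spread mixture of the subcubes can be imitated, almost exactly, by a mixture of helpers. A linear function does separate the helpers from the subcubes, but its coefficients are exponentially large. An environment confined to $[0,1]^d$ can therefore charge only an exponentially small price for the helpers, and this price matters only at exponentially long horizons.

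### 1.1 Related work

Ito et al. (2019) removed the logarithmic loss in the bound of Cohen et al. Maiti et al. (2025) gave nearly tight worst-case bounds for acyclic graphs with given numbers of edges and paths. Bacchiocchi et al. (2026) determined the high-probability regret for $m$-sets. All these rates hold from a polynomial horizon on. Set-dependent bounds for stochastic linear bandits have been expressed through Gaussian widths (Wagenmaker et al., 2021; Maiti et al., 2026).

Sensitivity to the action set is known in other models. Shamir (2015) showed that translating a Euclidean domain can change its regret. Dong et al. (2019) observed that removing actions can make a logistic bandit harder. Bubeck et al. (2018) used a fixed loss to make informative actions expensive. Among real vectors, one can make a set easy by surrounding it with a large simplex. This is impossible for $0/1$ vectors, since each of them is a vertex of the cube.

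We borrow several tools.

- The common noise is that of Cohen et al. (2017).
- The moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). Meisami (2026) applied them to adaptive estimation of the optimal value on a cube, changing one coordinate at a time. Lemma 5 adapts that argument to regret, to many cubes and to bounded noise. Unions of balls were studied by Maiti et al. (2026).
- Exponentially ill-conditioned $0/1$ configurations are classical (Håstad, 1994; Alon and Vu, 1997).
- Exponential weights with nested learning rates appear, for example, in Martin et al. (2022).

The main new ingredients are the helpers and the exchange argument of Lemma 6.

## 2 Main results

We consider oblivious environments and write

$$R_T(S)=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T\in[0,1]^d}\left(\mathbb E\sum_{t=1}^T\ell_t\cdot x_t-\min_{x\in S}\sum_{t=1}^T\ell_t\cdot x\right).$$

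The learner knows $S$ and $T$. From now on, $\widetilde\Theta$ hides powers of $\log d$ only, and never of $\log T$. If $S$ spans a space of dimension $r$, then Bubeck et al. (2012) give

$$R_T(S)=O\big(k\sqrt{rT\log|S|}\big).\tag{1}$$

This bound holds even if the only constraint on the losses is $\ell_t\cdot x\in[0,k]$ for all $x\in S$.

Our main result realizes a prescribed regret curve. The sets it uses are subsets of the multitask bandit with $k$ tasks and two arms per task.

**Theorem 1 (prescribed regret curves).** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large even $d$. Let $k=d/2$ and $T^\star=2^{cd/\log d}$. Let $f:[1,\infty)\to[1,d^{1/6}]$ be nondecreasing, with $f(T)/T^{1/6}$ nonincreasing and $f(T^\star)=d^{1/6}$. Then there is an action set $S$, of rank $\Theta(d)$ and with $\log|S|=\Theta(d^{1/3})$, such that for every $T\ge d^5$,*

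$$c\,f(T)\,k\sqrt{dT/\log d}\ \le\ R_T(S)\ \le\ C\,f(T)\,k\sqrt{dT\log d}.$$

The set is an explicit union of at most $d^4$ subcubes, so offline optimization over it is easy. The lower bound uses i.i.d. losses, and the upper bound holds for arbitrary loss sequences.

The condition at $T^\star$ does not restrict $f$ on $[1,T^\star/d]$, since $f$ may grow like $T^{1/6}$ afterwards. For example, there is a set whose regret is $\widetilde\Theta(k\sqrt{dT\log T})$ throughout $d^5\le T\le\exp(d^{1/3})$.

At $f=d^{1/6}$ the regret meets (1). The next theorem shows that $f=1$ is extremal too. Thus the range in Theorem 1 is the widest possible for sets of this rank and cardinality.

**Theorem 2 (every action set).** *If $S$ has rank $r\ge80$ and $T\ge k^2d^2$, then $R_T(S)\ge k\sqrt{rT}/900$.*

The slowest admissible curve yields three separations.

**Theorem 3 (similar sets with different regret).** *Let $S$ be the set constructed for Theorem 1 with $f=1$ on $[1,T^\star/d]$. For $d^5\le T\le T^\star/d$ we have $R_T(S)=\widetilde\Theta(k\sqrt{dT})$. In the same range, each of the following changes raises the regret to $\widetilde\Theta(d^{1/6}k\sqrt{dT})$:*

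1. *deleting a certain collection of at most $d^4$ actions;*
2. *passing to a certain affinely isomorphic set with the same $d$ and $k$, where the isomorphism changes each action in at most one task;*
3. *relaxing $\ell_t\in[0,1]^d$ to $\ell_t\cdot x\in[0,k]$ for all $x\in S$.*

The two sets in part 2 have the same cardinality, rank and face lattice, and agree in every other affine invariant. Part 3 shows that bounding the individual coordinates can help the learner polynomially, although Cohen et al. showed that it does not help in the worst case.

Finally, our lower bound applies to the directed grid with source and target at opposite corners, which Cohen et al. posed as a test case.

**Theorem 4 (directed grid).** *For large $n$ and $T\ge n^8$, the minimax regret of bandit shortest path on the $n\times n$ directed grid is $O(n^{5/2}\sqrt T)$ and $\Omega(n^{5/2}\sqrt{T/\log n})$. The lower bound holds for i.i.d. losses.*

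## 3 Proofs

Except in Theorem 2, we assume throughout that $d$ is sufficiently large.

### 3.1 Main result

We begin with a lower bound for sets that contain many separate cubes. It applies when the environment can charge enough for all remaining actions.

Fix $2wg$ distinct coordinates $e^+_{j,i},e^-_{j,i}$, where $j\in[w]$ and $i\in[g]$. Define $y_j(x)\in\{-1,0,1\}^g$ by

$$y_{j,i}(x)=x(e^+_{j,i})-x(e^-_{j,i}).$$

We say that $x$ *touches* $j$ if $y_j(x)\ne0$.

**Lemma 5.** *Let $w\ge16$ and $g\ge\log^4d$. Suppose that $S_0\subseteq S$, $\zeta\in[-\frac18,\frac18]^d$ and $\epsilon\in(0,1]$ satisfy:*

- *(a) $\zeta\cdot x$ is constant on $S_0$, and larger by at least $\epsilon$ on $S\setminus S_0$;*
- *(b) every $x\in S_0$ touches at most one $j$;*
- *(c) $\{\pm1\}^g\subseteq y_j(S_0)$ for every $j$.*

*If $\epsilon\ge kgw^{3/2}\sqrt{(\log d)/T}$, then i.i.d. losses force regret $\Omega(kg\sqrt{wT/\log d})$.*

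**Coordinates.** We write an action of the two-armed multitask bandit as a sign vector $x\in\{\pm1\}^k$. Let $h=2^J$ be the largest power of two with $3h^3\le k$, and let $b=\lfloor h^3/(8J)\rfloor$. Then $h=\Theta(d^{1/3})$ and $b=\Theta(d/\log d)$. Take $c$ small enough that $T^\star\le4^b$. Replace $f$ by $\min\{f,\sqrt h\}$, which changes it by at most a constant factor and preserves both monotonicity conditions.

Divide the $k$ signs into four parts:

- the *body*, consisting of $h^2$ blocks $B_1,\dots,B_{h^2}$ of $h$ signs each;
- the *tag*, consisting of $2J$ registers, each made of $b$ cells of four signs;
- the *selectors* $\sigma_0,\dots,\sigma_J$;
- the remaining *padding* signs, which equal $+1$ in every action.

Let $A$ be a Hadamard matrix of order $h^2$. Let $\mathcal H$ consist of the rows of a Hadamard matrix of order $h^3$, together with their negatives. A uniform element of $\mathcal H$ has mean zero and identity covariance. Moreover,

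$$\operatorname{conv}\mathcal H\ \text{contains the Euclidean unit ball.}\tag{2}$$

Indeed, by Cauchy–Schwarz, the coefficients of a vector $v$ in the basis of rows have $\ell_1$ norm at most $\|v\|_2$.

**Register words.** The *digit* of a cell is half the sum of its signs. Let $o$ be the word whose cells all equal $(+,+,-,-)$. All digits of $\pm o$ are zero.

For $i\in[b]$ and $\varrho\in\mathbb Z_4$, define the word $z_{i,\varrho}$ as follows. Start from $o$ and set cell $i$ to $(+,+,+,-)$. If $i\ge2$, set cell $i-1$ to $(-,-,-,-)$. Then rotate every cell cyclically by $\varrho$. The nonzero digits are $1$ in cell $i$ and, if $i\ge2$, $-2$ in cell $i-1$.

For $a\in[b]$, define the linear function

$$\psi_a(x)=\sum_{\text{registers}}\ \sum_{i\le a}(2^i-1)\cdot(\text{digit of cell }i).$$

A register holding $z_{i,\varrho}$ with $i\le a$ contributes $(2^i-1)-2(2^{i-1}-1)=1$. If $i>a$, it contributes at least $-2^{a+1}$.

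Although $\psi_a$ separates the words $z_{i,\varrho}$, $i\le a$, from zero, they average to almost zero. Draw $\varrho$ uniformly, and draw $i\in[a]$ with probability proportional to $2^{-i}$. The expected digit vanishes in every cell except cell $a$, where it equals $2^{-a}/(1-2^{-a})$. The mean of each sign is half the expected digit of its cell. Hence

$$\|\mathbb E\,z_{i,\varrho}\|_1\le4\cdot2^{-a}.\tag{3}$$

**Levels.** For $s=0,\dots,J$, let $w_s=2^sh$. Let $T_s$ be the least integer $T\ge d^5$ with $f(T)^2\ge2^s$, so that $d^5\le T_s\le4^b$. Let $b_s$ be the largest integer such that

$$\epsilon_s:=\frac{2^{-b_s}}{16}\ \ge\ khw_s^{3/2}\sqrt{\frac{\log d}{T_s}}.\tag{4}$$

The right side is at least $2^{-b}$. It is at most $d^{-1/6}\sqrt{\log d}\le1/32$, because $khw_s^{3/2}\le kh^4\le d^{7/3}$. Thus $1\le b_s\le b$.

**Actions.** An action of level $s$ has $\sigma_s=+1$ and all other selectors $-1$. The set $S$ has three kinds of actions.

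1. *Lanes.* For each level $s$ and each $j\in[w_s]$, the *center* $c_{s,j}$ equals $A_{ji}$ throughout block $B_i$, for every $i$. Its registers hold $o$ or $-o$ according to the $2J$ binary digits of $j-1$. The lane $Q_{s,j}$ consists of the $2^h$ actions that agree with $c_{s,j}$ outside $B_j$.

2. *Helpers.* A helper of level $s$ is specified by distinct $j,j'\in[w_s]$ and by $v\in\mathcal H$, $i\in[b_s]$ and $\varrho\in\mathbb Z_4$. Start from $c_{s,j}$. On each block where $c_{s,j}$ and $c_{s,j'}$ differ, copy the corresponding part of $v$. In the first register where they differ, write $z_{i,\varrho}$.

3. *Probes.* A probe has its body in $\mathcal H$, the word $o$ in every register, and all selectors $-1$.

There are at most $2h^{10}$ helpers. The lanes, single helpers and single probes therefore partition $S$ into $M\le d^4$ *pieces*, and $\log|S|=\Theta(h)$. Differences of probes span all body directions, so the rank is $\Theta(d)$.

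**The lower bound.** Given $T\ge d^5$, take the largest $s$ with $2^s\le f(T)^2$. Then $T\ge T_s$ and $2^s>f(T)^2/2$. Consider the linear function

$$\langle\theta,x\rangle=-\tfrac18\sigma_s(x)+\epsilon_s\psi_{b_s}(x).$$

Its coefficients lie in $[-\frac18,\frac18]$. It equals $-\frac18$ on the lanes of level $s$ and $-\frac18+\epsilon_s$ on the helpers of level $s$. On all other actions it is at least $0$. Define $\zeta$ by giving the two arms of task $i$ the values $\pm\theta_i$. Then (a) holds with $S_0=\bigcup_jQ_{s,j}$ and $\epsilon=\epsilon_s$.

Split each block $B_j$, $j\in[w_s]$, into $g=h/2$ pairs of tasks. Let $e^+_{j,i}$ and $e^-_{j,i}$ be the plus arms of the two tasks in pair $i$. Then $y_j(x)=0$ whenever $x$ is constant on $B_j$, which gives (b). Condition (c) holds because $B_j$ is free in $Q_{s,j}$. By (4) and Lemma 5,

$$R_T(S)=\Omega\big(kh\sqrt{2^shT/\log d}\big)=\Omega\big(f(T)\,k\sqrt{dT/\log d}\big).$$

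**The upper bound.** The next lemma lets the learner exchange mass on lanes for mass on helpers. The exchange barely moves her mean action, and it explores all but $O(h)$ lanes simultaneously. For a measure $\mu$ on $S$, write $\Sigma(\mu)=\sum_x\mu(x)xx^\top$. Let $\Pi_j$ be the coordinate projection onto $B_j$.

**Lemma 6.** *Let $p$ be a distribution on $S$ with full support, and fix a level $s$. There are nonnegative measures $\mu\le p$ and $\mu'$ on level $s$, with the same total mass $m$, and a set of at most $201h$ exceptional lanes, such that:*

- *(i) the nonexceptional lanes of level $s$ have total $p$-mass at most $m$;*
- *(ii) $\Sigma(\mu')\succeq\frac m5\Pi_j$ for every nonexceptional lane $Q_{s,j}$;*
- *(iii) $\big\|\sum_x(\mu'(x)-\mu(x))\,x\big\|_1\le4m\,2^{-b_s}$.*

Making this exchange inside an exponential weights algorithm gives the following bound.

**Lemma 7.** *For $1\le F\le\sqrt h$ and $T\ge d^5$,*

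$$R_T(S)\le O\big(Fk\sqrt{dT\log d}\big)+\frac{2T}{hF^2}\max_{s:\,2^s>F^2}2^{-b_s},$$

*where an empty maximum is zero.*

Take $F=f(T)$. If $2^s>F^2$, then $T<T_s$, and the growth condition gives

$$\frac{2^{3s/2}}{\sqrt{T_s}}\le\frac{f(T_s)^3}{\sqrt{T_s}}\le\frac{F^3}{\sqrt T}.$$

Since $b_s$ is maximal in (4), it follows that $2^{-b_s}\le32kh^{5/2}F^3\sqrt{(\log d)/T}$. The second term of Lemma 7 is therefore at most $64Fkh^{3/2}\sqrt{T\log d}$. As $h^3\le d$, this proves Theorem 1. ∎

### 3.2 Similar sets with different regret

We prove Theorem 3. The rate of $S$ is given by Theorem 1, and the other upper bounds follow from (1).

For the first two lower bounds, apply Lemma 5 to the lanes of level $J$, with $w=h^2$, $g=h/2$ and $\epsilon=\frac14$. The condition on $\epsilon$ holds for all $T\ge d^5$, and the resulting bound is

$$\Omega\big(kh^2\sqrt{T/\log d}\big)=\Omega\big(d^{1/6}k\sqrt{dT/\log d}\big).$$

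Only condition (a) needs a new argument.

For part 1, delete the helpers. Then $-\frac18\sigma_J$ isolates the lanes of level $J$.

For part 2, let $e$ be the basis vector of a padding sign. On $S$, the function $\psi_b$ is the indicator of the helpers. The invertible linear map $x\mapsto x-2\psi_b(x)e$ therefore flips this sign in every helper and fixes all other actions. On the image of $S$, the function $-\frac18(\sigma_J(x)+\langle e,x\rangle)$ isolates the lanes of level $J$.

For part 3, pull the losses of part 2 back through this map. They become affine functions on $S$ with values in $[0,k]$. Since all actions have $k$ ones, every affine function on $S$ has the form $\ell\cdot x$. ∎

### 3.3 The directed grid

We prove Theorem 4. Here $k=2(n-1)$, $d=2n(n-1)$ and $\log|S|=O(n)$, so (1) gives the upper bound.

Label the vertices by $\{0,\dots,n-1\}^2$, and put $w=g=\lfloor n/4\rfloor$. For $j\in[w]$, take a diagonal chain of $g$ unit squares, joined corner to corner, that starts at $(2j,2(w+1-j))$. These chains are vertex-disjoint. They all start on one antidiagonal and end on another.

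Join the source to the start of each chain by moving right and then up. Join the end of each chain to the target in the same way. Every source–target path in the resulting subgraph traverses exactly one chain.

Let $S_0$ be the set of these paths. Put $\zeta=0$ on the subgraph and $\zeta=\frac18$ elsewhere. Let $e^\pm_{j,i}$ be the two edges leaving the first corner of square $i$ in chain $j$. For $T\ge n^8$, Lemma 5 applies with $\epsilon=\frac18$ and gives the lower bound. ∎

## 4 Additional proofs

In both lower bounds below, the environment draws a parameter once and then generates i.i.d. losses. It suffices to consider deterministic learners, and to compare them with the action of smallest mean loss given the parameter.

Clipping a Gaussian would cost a factor $\sqrt{\log T}$, which is polynomial in $d$ at our horizons. We instead use common noise $Z_t$ with density $4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. Let $\varphi$ be the density of $kZ_t$. Its square root is absolutely continuous, with $\|(\sqrt\varphi)'\|_2^2=4\pi^2/k^2$. Hence

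$$\int\Big(\sqrt{\varphi(y-a)}-\sqrt{\varphi(y-a')}\Big)^2dy\le\frac{40(a-a')^2}{k^2}.\tag{5}$$

### 4.1 Proof of Lemma 5

We use the following result (Cai and Low, 2011, Lemma 1, together with Bernstein's asymptotics for approximating $|u|$). For every sufficiently large even $K$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $K$, and for which

$$\delta:=\int|u|\,d\nu_1-\int|u|\,d\nu_0\ge\frac1{2K}.$$

Set

$$K=2\lceil2\log_2d\rceil,\qquad \Delta=\frac k{100}\sqrt{\frac{Kw}T},\qquad \tau=\Big\lfloor\frac{8T}w\Big\rfloor .$$

The hypothesis on $\epsilon$ gives $\epsilon\ge2wg\Delta$. In particular, $\Delta\le\frac18$.

Given $u\in[-1,1]^{w\times g}$, let $\xi_{t,j,i}$ be independent signs with means $u_{j,i}$. Identifying coordinates with basis vectors, define

$$\ell_t=(\tfrac12+Z_t)\mathbf 1+\zeta+\Delta\sum_{j,i}\xi_{t,j,i}\,(e^+_{j,i}-e^-_{j,i})\ \in[0,1]^d .$$

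Subtract from all mean losses the constant value of $k/2+\zeta\cdot x$ on $S_0$. By (b) and (c), the best action in $S_0$ then has mean loss $-\Delta\max_j\|u_j\|_1$. By (a), every action outside $S_0$ has mean loss at least $\epsilon-wg\Delta\ge wg\Delta$.

Under $\mathbb P_0$, the entries of $u$ are independent with law $\nu_0$. Under $\mathbb P_j$, row $j$ uses $\nu_1$ instead. Let $N_j$ be the number of rounds in which $x_t$ touches $j$. We first show that

$$|\mathbb P_j(N_j\le\tau)-\mathbb P_0(N_j\le\tau)|\le1/d.\tag{6}$$

*One coordinate.* Let $\xi$ be a sign with mean $u\in[-1,1]$, and let $P_u$ be the law of $\Delta\xi+kZ$. Put

$$\varphi_\pm=\varphi(\cdot\mp\Delta),\qquad \bar\varphi=\frac{\varphi_++\varphi_-}2,\qquad \chi=\frac{\varphi_+-\varphi_-}{\varphi_++\varphi_-}.$$

Then $P_u$ has density $\bar\varphi\,(1+u\chi)$. Under $\bar\varphi$, the function $\chi$ has mean zero. By (5), its variance satisfies

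$$\kappa=\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le\frac{160\Delta^2}{k^2}.$$

Thus $\tau\kappa\le0.128K\le K/(2e)$.

Compare the mixtures $\int P_u^{\otimes\tau}d\nu_1$ and $\int P_u^{\otimes\tau}d\nu_0$. Relative to $\bar\varphi^{\otimes\tau}$, the difference of their densities is

$$\sum_{I\subseteq[\tau]}\Big(\int u^{|I|}\,d(\nu_1-\nu_0)\Big)\prod_{t\in I}\chi(Y_t).$$

The summands are orthogonal, and those with $|I|\le K$ vanish. The squared $L^2$ norm is therefore at most

$$4\sum_{l>K}\binom\tau l\kappa^l\le4\sum_{l>K}\Big(\frac{e\tau\kappa}l\Big)^l\le4\cdot2^{-K}.$$

So the two mixtures are within total variation distance $2^{-K/2}\le d^{-2}$.

*One row.* Change the law of $u_{j,i}$ from $\nu_0$ to $\nu_1$ for one $i$ at a time. At each step, condition on all other entries of $u$ and on their signs $\xi$.

If $y_{j,i}(x_t)=0$, the feedback does not involve $u_{j,i}$. If $y_{j,i}(x_t)=\pm1$, then by symmetry of $Z_t$ the feedback is a known number plus $y_{j,i}(x_t)$ times a fresh sample from $P_{u_{j,i}}$. Hence $\tau$ samples suffice to simulate the game until it ends or the learner chooses to touch $j$ for the $(\tau+1)$-st time. This simulation decides whether $N_j\le\tau$. Each of the $g\le d$ steps changes the probability of that event by at most $d^{-2}$, which proves (6).

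*Regret.* Let $N$ be the number of plays outside $S_0$. If $\mathbb P_0(N>4T/w)\ge\frac14$, then the regret under $\mathbb P_0$ is at least

$$\frac14\cdot\frac{4T}w\cdot wg\Delta=g\Delta T.$$

Suppose otherwise. By (b), some $j$ is touched by actions in $S_0$ at most $T/w$ times in $\mathbb P_0$-expectation. Markov's inequality then gives $\mathbb P_0(N_j\le\tau)\ge\frac12$. By Hoeffding's inequality, with $\mathbb P_j$-probability at least $1-w\exp(-2g\delta^2/9)=1-o(1)$,

$$\|u_j\|_1\ge\max_{j'\ne j}\|u_{j'}\|_1+g\delta/3 .$$

By (6), this event and $\{N_j\le\tau\}$ hold together with $\mathbb P_j$-probability at least $\frac14$. When both hold, at least $T/2$ rounds fail to touch $j$, and each has gap at least $g\Delta\delta/3$.

In either case the regret is at least $g\Delta T/(48K)=\Omega(kg\sqrt{wT/\log d})$. ∎

### 4.2 Proof of Lemma 6

Put $L=200h$. If $w_s\le L$, declare all lanes exceptional and take $m=0$. Assume now that $w_s>L$.

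*The measure $\mu$.* Let $p_j=p(Q_{s,j})$, and let $p_{(L)}$ be the $L$-th largest of these masses. Set

$$\tilde p_j=\min\{p_j,p_{(L)}\},\qquad \pi=\tilde p/\|\tilde p\|_1 .$$

Then $\pi_j\le1/L$. Extending $\pi$ by zeros to $[h^2]$, we have

$$\|A^\top\pi\|_2^2=h^2\|\pi\|_2^2\le h^2/L .$$

Call $j\in[w_s]$ *good* if $|(A^\top\pi)_j|\le\frac14$. At most $16h^2/L\le h$ indices are not good, and their total $\pi$-mass is at most $1/200$.

Let $\pi'$ be $\pi$ conditioned on the good indices. Then $\pi'_j\le2/L$ for all $j$, and $|(A^\top\pi')_i|\le\frac38$ for every good $i$. So if $j,j'$ are drawn independently from $\pi'$, then

$$\omega_i:=\mathbb P(A_{ji}\ne A_{j'i})=\frac{1-(A^\top\pi')_i^2}2\ge\frac25\qquad\text{for every good }i.\tag{7}$$

On each good lane $Q_{s,j}$, let $\mu=(\tilde p_j/p_j)\,p$. Elsewhere let $\mu=0$. Declare exceptional the $L$ heaviest lanes and the lanes that are not good. On all other lanes of this level $\mu=p$, which proves (i).

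The mean of $\mu/m$ has the form $\sum_j\pi'_jc_{s,j}+D$. Here $D$ is supported on the good blocks, and its entries on $B_j$ have absolute value at most $2\pi'_j$. Thus

$$\|D\|_2^2\le4h\sum_j(\pi'_j)^2\le8h/L .$$

Define $v^*=D/\omega_i$ on each good block $B_i$, and $v^*=0$ on the other blocks. By (7), $\|v^*\|_2^2\le50h/L=\frac14$. By (2), some distribution on $\mathcal H$ has mean $2v^*$. Let $\nu$ be its equal mixture with the uniform distribution on $\mathcal H$, so that $\nu$ has mean $v^*$.

*The measure $\mu'$.* Independently draw $j,j'\sim\pi'$, $v\sim\nu$, and a register word as in (3) with $a=b_s$. If $j=j'$, output $c_{s,j}$. Otherwise output the helper specified by these choices. Let $\mu'/m$ be the law of the output.

The pairs $(j,j')$ and $(j',j)$ are equally likely. They overwrite the same blocks and the same register, and the original contents of these parts are opposite. The erased contents therefore contribute zero to the mean.

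Block $B_i$ is overwritten with probability $\omega_i$, so its new contents contribute $\omega_iv^*_{B_i}=D_{B_i}$. The new register word contributes a vector of $\ell_1$ norm at most $4\cdot2^{-b_s}$, by (3). This proves (iii).

For (ii), fix a vector $a$ and condition on $j$, $j'$ and the register word. With probability $\frac12$, the vector $v$ is drawn uniformly. In that case the inner product of $a$ with the output has variance $\sum_{i:A_{ji}\ne A_{j'i}}\|a_{B_i}\|_2^2$. Hence

$$a^\top\Sigma(\mu')\,a\ge\frac m2\sum_i\omega_i\|a_{B_i}\|_2^2 ,$$

and (7) completes the proof. ∎

### 4.3 Proof of Lemma 7

We work with sign vectors and invert matrices on $\operatorname{span}S$. Write $\ell_t(x)\in[0,k]$ for the loss of $x$. This is an affine function whose slopes are at most $\frac12$ in absolute value. Because a padding sign is constant, it also agrees with a linear function on $S$.

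Set

$$\eta=\sqrt{\frac{\log d}{dT}},\qquad \lambda=\frac1{F\sqrt{hT\log d}},\qquad \gamma=d\eta,\qquad \alpha=\frac1{hF^2}.$$

For large $d$ we have $\eta\le\lambda$, $\gamma\le\frac14$ and $\alpha\le\frac12$.

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $q^{\mathrm{KW}}$ on $S$ with $x^\top\Sigma(q^{\mathrm{KW}})^{-1}x\le d$ for all $x\in S$. Let $q^{\mathrm{pr}}$ be uniform on the probes. Then $\Sigma(q^{\mathrm{pr}})\succeq\sum_j\Pi_j$.

*The algorithm.* Denote the pieces of $S$ by $Q_1,\dots,Q_M$. Given loss estimates $\hat\ell_1,\dots,\hat\ell_t$ with sum $\hat L_t$, define

$$\Phi_{t,a}=\frac1\lambda\log\Big(\frac1{|Q_a|}\sum_{x\in Q_a}e^{-\lambda\hat L_t(x)}\Big),\qquad \Phi_t=\frac1\eta\log\Big(\frac1M\sum_{a}e^{\eta\Phi_{t,a}}\Big).$$

The distribution $p_t$ first selects a piece $a$, with probability $p_{t,a}\propto e^{\eta\Phi_{t-1,a}}$. It then selects $x\in Q_a$ with probability proportional to $e^{-\lambda\hat L_{t-1}(x)}$.

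Call level $s$ *active* if $2^s>F^2$. Apply Lemma 6 to $p_t$ at each active level, obtaining $\mu_s,\mu_s'$ of mass $m_s$. Put

$$p'_t=p_t+\alpha\sum_{s\text{ active}}(\mu'_s-\mu_s),\qquad q_t=(1-2\gamma)p'_t+\gamma q^{\mathrm{KW}}+\gamma q^{\mathrm{pr}} .$$

Since $\sum_s\mu_s\le p_t$, both are probability distributions, and $q_t\ge p_t/4$.

Play $x_t\sim q_t$. With $\Sigma_t=\Sigma(q_t)$, use the estimate

$$\hat\ell_t(x)=\langle\hat\theta_t,x\rangle,\qquad \hat\theta_t=\frac{\ell_t(x_t)}k\,\Sigma_t^{-1}x_t .$$

Given the past, $\mathbb E\,\hat\ell_t(x)=\ell_t(x)/k$ and $\mathbb E\,\hat\theta_t\hat\theta_t^\top\preceq\Sigma_t^{-1}$.

*The potential.* Every $x\in S$ satisfies $x^\top\Sigma_t^{-1}x\le d/\gamma$, so $\eta|\hat\ell_t(x)|\le1$. If $x,x'$ lie in the same lane, the probes ensure that $(x-x')^\top\Sigma_t^{-1}(x-x')\le4h/\gamma$. Therefore

$$\lambda|\hat\ell_t(x)-\hat\ell_t(x')|\le\frac{2\lambda\sqrt{hd}}\gamma=\frac2{F\log d}\le1 .$$

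Let $\bar\ell_a$ and $v_a$ be the mean and variance of $\hat\ell_t$ under $p_t(\cdot\mid Q_a)$. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $z\le1$ give

$$\Phi_{t,a}-\Phi_{t-1,a}=-\bar\ell_a+\beta_a,\qquad 0\le\beta_a\le\lambda v_a\le1/\lambda .$$

This increment has absolute value at most $\max_x|\hat\ell_t(x)|\le1/\eta$. Apply the same exponential bound to $\Phi_t$, and use $\eta\beta_a^2\le\beta_a$. We obtain

$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le\sum_ap_{t,a}\big(-\bar\ell_a+\beta_a+2\eta\bar\ell_a^2+2\eta\beta_a^2\big)\\&\le-\mathbb E_{p_t}\hat\ell_t+2\eta\,\mathbb E_{p_t}\hat\ell_t^2+3\lambda\sum_ap_{t,a}v_a .\end{aligned}\tag{8}$$

Given the past, the expectation of $\mathbb E_{p_t}\hat\ell_t^2$ is at most $\operatorname{tr}(\Sigma(p_t)\Sigma_t^{-1})\le4d$.

*The variance within lanes.* Let $W_a$ be the covariance matrix of $p_t(\cdot\mid Q_a)$. Given the past, $\mathbb E\,v_a\le\operatorname{tr}(W_a\Sigma_t^{-1})$. Singletons have $W_a=0$. For a lane, $W_a$ is supported on one block, and both its rank and its trace are at most $h$.

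Since $p_{t,a}W_a\preceq\Sigma(p_t)\preceq4\Sigma_t$, every lane satisfies

$$p_{t,a}\operatorname{tr}(W_a\Sigma_t^{-1})\le4h .$$

An inactive level has at most $hF^2$ lanes, so it contributes at most $4h^2F^2$. The exceptional lanes of an active level contribute at most $804h^2$.

For any other lane $Q_a=Q_{s,j}$ of an active level, Lemma 6(ii) gives $\Sigma_t\succeq\frac{\alpha m_s}{10}\Pi_j$. Hence $\operatorname{tr}(W_a\Sigma_t^{-1})\le10h/(\alpha m_s)$. By Lemma 6(i), these lanes together contribute at most $10h/\alpha=10h^2F^2$. Summing over the levels,

$$\mathbb E\sum_ap_{t,a}v_a\le814(J+1)h^2F^2 .$$

*Regret.* We have $\Phi_0=0$, and $\Phi_T\ge-\hat L_T(x)-h/\lambda-(\log M)/\eta$ for every $x\in S$. Summing (8) and taking expectations gives

$$\frac1k\,\mathbb E\sum_t\big(\mathbb E_{p_t}\ell_t-\ell_t(x)\big)\le\frac{\log M}\eta+8\eta dT+\frac h\lambda+2442\,\lambda(J+1)h^2F^2T .$$

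The right side is $O(F\sqrt{dT\log d})$.

It remains to compare $q_t$ with $p_t$. By Lemma 6(iii) and the bound on the slopes, passing from $p_t$ to $p_t'$ costs at most $2\alpha\max_{s\text{ active}}2^{-b_s}$ per round. Passing from $p'_t$ to $q_t$ costs at most $2\gamma kT=2k\sqrt{dT\log d}$ in total. ∎

### 4.4 Proof of Theorem 2

We use the optimal-design alternatives familiar from Gaussian linear bandits (see, for example, Meisami, 2026, Proposition 6). We regularize them so that they fit in $[0,1]^d$. Integrality of the actions will show that this loses only a constant fraction of the dimension.

We return to $0/1$ coordinates. Choose a distribution $\pi$ on $S$ that maximizes $\log\det(I+d^2\Sigma(\pi))$. Put

$$V=\Sigma(\pi)+d^{-2}I,\qquad \rho=\operatorname{tr}(\Sigma(\pi)V^{-1}).$$

First-order optimality gives $x^\top V^{-1}x\le\rho$ for all $x\in S$, with equality on the support of $\pi$.

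The Gram determinant of $r$ linearly independent actions is a positive integer. For the uniform distribution on them, the nonzero eigenvalues of $\Sigma$ therefore have product at least $r^{-r}$. So the maximum value is at least $r\log(d^2/r)\ge r\log d$.

The eigenvalues $z_i$ of $d^2\Sigma(\pi)$ are at most $d^3$. Using $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$, we get

$$r\log d\le\sum_i\log(1+z_i)\le5\log d\sum_i\frac{z_i}{1+z_i}=5\rho\log d .$$

Thus $\rho\ge r/5\ge16$.

Let $\Delta=k/(100\sqrt{\rho T})$. Draw $x^*\sim\pi$ and use the losses

$$\ell_t=(\tfrac12+Z_t)\mathbf1-\Delta V^{-1}x^* .$$

They lie in $[0,1]^d$, since $\Delta\|V^{-1}x^*\|_2\le\Delta d\sqrt\rho\le1/100$. Put $a_t=x_t^\top V^{-1}x^*$. The gap of $x_t$ is $\Delta(\rho-a_t)$, which is nonnegative by Cauchy–Schwarz.

Let $E$ be the event $\sum_ta_t^2\le4\rho T$. Under the null losses $(\frac12+Z_t)\mathbf1$, the actions are independent of $x^*$. Then

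$$\mathbb E\,a_t^2=\mathbb E\,x_t^\top V^{-1}\Sigma(\pi)V^{-1}x_t\le\rho ,$$

so $E$ has null probability at least $\frac34$.

Fix $x^*$. Stop the game, before giving feedback, as soon as the running sum of $a_t^2$ exceeds $4\rho T$. The stopped transcript determines $E$. By (5), the null and true feedback laws in round $t$ have Hellinger affinity at least $1-\varepsilon_t$, where $\varepsilon_t=20\Delta^2a_t^2/k^2$. These numbers are determined by the past. Over the rounds with feedback, they sum to at most $\varepsilon=0.008$.

The stopped transcripts therefore have affinity at least $1-\varepsilon$. This follows by induction on the number of rounds, since $(1-\varepsilon_1)(1-(\varepsilon-\varepsilon_1))\ge1-\varepsilon$. Their total variation distance is at most $\sqrt{2\varepsilon}<\frac14$.

Averaging over $x^*$, the event $E$ has probability at least $\frac12$ under the true losses. On $E$ we have $\sum_ta_t\le2\sqrt\rho\,T\le\rho T/2$. The expected regret is thus at least

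$$\frac{\Delta\rho T}4=\frac{k\sqrt{\rho T}}{400}\ge\frac{k\sqrt{rT}}{900}.\qquad∎$$

## 5 Conclusion and open problems

A fixed combinatorial action set can be as easy as its rank permits for exponentially many rounds, and then become as hard as its rank and cardinality permit. An instance-specific version of the bound of Cohen et al. that is valid from polynomial horizons on must therefore depend on $T$ through more than the factor $\sqrt T$. It must also depend on how the set is embedded in the cube.

The factor $\sqrt{\log|S|}$ in our example is the largest possible, but we attain it with $\log|S|=\Theta(d^{1/3})$. Can $R_T(S)/\sqrt T$ grow by a higher power of $d$ at exponential horizons? Our construction also uses $k=d/2$, and we do not know how large the effect can be for sparse actions.

By Cramer's rule, any linear function bounded by $k$ on $S$ can be represented with coefficients of size $d^{O(d)}$. This suggests that $R_T(S)/\sqrt T$ always settles, up to constant factors, within $\exp(\mathrm{poly}(d))$ rounds. We leave this question open.
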